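# Minimax Regret of Cost-Weighted Interactive Anomaly Detection for Every Cost Table

Claude

*Autonomous unpublished manuscript*

***Abstract*—An operator who can have only $K$ of $N$ flows examined in each period should favor flows whose attacks would be expensive. The HADDN framework of Meng *et al.* defines such a cost-weighted regret but analyzes only equal costs. We determine the minimax weighted regret of its reward model for every table of known costs and every horizon $T$, assuming Bernoulli labels, $C\ge2$ clusters and $d\ge6$ features. The bounds match up to powers of $\ln(CdNT)$ that do not depend on the costs. Let $w_{t,1}\ge w_{t,2}\ge\cdots$ be the costs in period $t$. (1) *Visible clusters*: if the cluster centers are known and the traffic is fixed in advance, the long-horizon rate is $(Cd\sum_t\sum_{j\le K}w_{t,j}w_{t,K+j})^{1/2}$. Thus each cost is paired with the cost $K$ ranks below it. (2) *Hidden clusters*: if the centers are unknown and have polynomial precision, the inner sum runs over the whole pool, whether or not the traffic reacts to earlier labels. Truncated forms of both expressions cover all horizons. One construction gives both lower bounds. They are matched by an elimination algorithm and by a randomized descending-price auction, the latter using an exponential-time forecaster.**

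***Index Terms*—Anomaly detection, interactive learning, cost-weighted regret, contextual bandits, minimax lower bounds.**

## I. INTRODUCTION

Network attacks differ enormously in the damage they cause. An intrusion into a database server and a scan of an idle host may take an expert equally long to confirm. A small labeling budget should therefore follow the expected cost of a flow, and not only its probability of being abnormal.

Meng *et al.* [1] formulate periodic labeling as a bandit problem. In each of $T$ periods, $K$ flows are shown to an expert, one at a time and without repetition. The probability that a flow is abnormal is linear, with cluster-specific and shared parameters. Their regret [1, Eq. (3)] gives every flow a cost weight. They then set all weights to one and state a bound of $\tilde O(\sqrt{TKd})$. General bandit results can restore the weights by paying for the largest cost, or for the variance of the selected rewards. Neither gives the right answer, because an extremely expensive flow can simply be labeled, at the price of one slot.

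Finding the right answer is difficult for two reasons. *First*, a cost determines both what is at stake and how much a label reveals. *Second*, a flow cannot be selected twice, so the value needed to earn a label depends on the whole pool and moves as the budget is spent.

In this paper, we solve the weighted problem for every cost table. Put $w_{t,j}=0$ for $j>N$. Over long horizons, the minimax regret is $\sqrt{CdA_0}$ with visible clusters and fixed traffic, and $\sqrt{CdA_1}$ with hidden clusters, up to logarithmic factors, where

$$A_0=\sum_{t=1}^T\sum_{j=1}^{K}w_{t,j}\,w_{t,K+j},\qquad A_1=\sum_{t=1}^T\sum_{j=1}^{N}w_{t,j}\,w_{t,K+j}.\tag{1}$$

Under the assumptions of Section III, our contributions are the following:

- We define two explicit functions of the cost table, $\Psi_0$ and $\Psi_1$, that extend these rates to all horizons, and prove that they are lower bounds up to a factor $O(\ln N)$.
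- We attain $\Psi_0$ up to logarithmic factors, for visible clusters and fixed traffic, by a polynomial-time algorithm.
- We attain $\Psi_1$ up to logarithmic factors, for hidden clusters and reactive traffic, by a descending-price auction. Neither algorithm needs to know future costs.
- For costs $j^{-s}$, $N\ge2K$ and long horizons, we find changes of regime at $s=1/2$ and $s=1$. For equal costs, we show that the dependence on $C$ stated in [1, Theorem 2] is unattainable.

## II. RELATED WORK

### A. Interactive Anomaly Detection

Expert feedback is used to discover anomalies in [2], and a bandit formulation for attributed networks appears in [3]. HADDN [1] adds periodic pools, clusters and structural counts. Vanchinathan *et al.* [4] also select items without repetition, but their costs consume the budget and do not scale the reward.

### B. Contextual Multi-Armed Bandits

First, linear models with shared and separate parameters go back to [5] and are analyzed in [6]. For finitely many actions fixed in advance, layering the data gives regret $\tilde O(\sqrt{Dn})$ in dimension $D$ over $n$ rounds [7]–[9]. Jin [10] recently proved that adaptive action sets can be polynomially harder.

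Second, selecting $K$ items per round is studied for linear rewards by Takemura *et al.* [11], who obtain $\tilde O(D\sqrt{KT}+DK)$, and for general reward classes in [12], [13]. These bounds use one range for all rewards.

Third, variance-dependent upper bounds [14], [15] and lower bounds [16], [17] are the closest results on unequal scales. In particular, He and Gu [17] treat a prescribed sequence of variances, one per round. Multi-scale online learning [18] gives regret that depends on the range of the comparator. To our knowledge, no earlier result determines the minimax regret as a function of the individual costs.

We borrow several tools: layers from [7], [8], uncertainty-dependent regression weights from [14], and acceptance and rejection around a threshold from [19]. Our auction is a continuous relative of inverse gap weighting [20], [21], with the log-loss viewpoint of [22]. Descending prices coordinate a different search problem in [23]. Hiding one good action per group of contexts is a standard lower-bound device [24]. The new elements are the pairing of ranks $j$ and $K+j$, the exchange inequality behind it, and the constructions and algorithms that attain it.

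## III. PROBLEM STATEMENT

Table I lists the main notations. We assume $C\ge2$, $d\ge6$ and $1\le K<N$ throughout. All constants are universal unless stated otherwise.

**TABLE I. Main Notations**

| Notation | Explanation |
|---|---|
| $T,N,K$ | periods, flows per period, labels per period |
| $n=TK$ | total number of labels |
| $D=C(d+2)$ | number of linear parameters |
| $L=\ln(CdNT)$ | logarithmic factor |
| $w_a,\ r_a,\ v_a=w_ar_a$ | cost, abnormality and value of flow $a$ |
| $w_{t,j}$ | $j$-th largest cost in period $t$ |
| $W_*=\max_t w_{t,K+1}$ | largest cost at rank $K+1$ |

At the start of a period, the learner sees $N$ new flows. Each has a cost $w_a>0$, features $\mathbf x_a\in[-1,1]^d$, and an origin and destination. Its cluster $c(a)$ is the nearest of $C$ centers to $\mathbf x_a$, with ties broken by index. The coordinates of the centers are rationals in $[-1,1]$ with denominators at most $(CdNT)^3$. The vector $\mathbf z_a\in\mathbb R^C$ counts, by cluster, the flows of earlier periods at the two endpoints of $a$, so $\|\mathbf z_a\|_1\le2NT$. As in [1, Eq. (7)],

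$$r_a=\mathbf x_a^\top\boldsymbol\theta_{c(a)}+\mathbf z_a^\top\boldsymbol\rho+b_{c(a)}.\tag{2}$$

All parameter entries lie in $[-1,1]$, and we require $r_a\in[0,1]$ for every flow.

The learner selects $K$ distinct flows in sequence. After each selection it sees an independent label $y_a\sim\mathrm{Bernoulli}(r_a)$. If $S_t$ is the selected set and $O_t$ consists of the $K$ flows of largest value, the regret is

$$Reg=\sum_{t=1}^T\Big(\sum_{a\in O_t}v_a-\sum_{a\in S_t}v_a\Big).$$

Clusters are *visible* if the learner knows the centers. Otherwise they are *hidden*, and the learner sees neither $c(a)$ nor $\mathbf z_a$. Traffic is *fixed* if all pools are chosen in advance. It is *reactive* if features and endpoints may depend on the selections and labels of earlier periods. The cost table $(w_{t,j})$ is always chosen in advance.

*Given a cost table, we aim to determine the minimax expected regret: (1) $R_0$, for visible clusters and fixed traffic; and (2) $R_1$, for hidden clusters and either kind of traffic.*

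## IV. PROPOSED FRAMEWORK

### A. Framework Overview

Suppose a flow of cost $w$ competes with flows of value about $\lambda$. Its abnormality is then about $\lambda/w$, so its weighted label has variance at most about $w\lambda$. For $j$ slots to be contested at level $\lambda$, at least $K+j$ flows must have cost at least $\lambda$. This suggests the product $w_{t,j}w_{t,K+j}$, which we now make precise.

### B. Complexity of a Cost Table

For $\gamma>0$, put $q_{t,j}=\min\{1,w_{t,j}/\gamma\}$ and

$$G_{0,t}(\gamma)=\sum_{j\le K}w_{t,K+j}\,q_{t,j},$$

$$G_{1,t}(\gamma)=\max\Big\{\sum_{j\le N-K}w_{t,K+j}\,p_j:\ 0\le p_j\le q_{t,j},\ \sum_jp_j\le K\Big\}.$$

The maximum is attained by filling $p_1,p_2,\ldots$ in order. For $\nu\in\{0,1\}$, the function $G_\nu=\sum_tG_{\nu,t}$ is positive, continuous and nonincreasing. For $M\ge1$, define

$$\Psi_\nu(M)=M\gamma,\quad\text{where }\gamma\text{ is the unique solution of }G_\nu(\gamma)=M\gamma.\tag{3}$$

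*Lemma 1:* For $1\le M\le M'$:

1. $\Psi_\nu(M)\le\Psi_\nu(M')\le(M'/M)\Psi_\nu(M)$.
2. $\Psi_0(M)\ge W_*$.
3. $\Psi_\nu(M)\le\sqrt{MA_\nu}$, with equality if $\sqrt{A_\nu/M}\ge\gamma_\nu$. Here $\gamma_0=\max_tw_{t,1}$ and $\gamma_1=\max\{\gamma_0,\max_t\sum_jw_{t,j}/K\}$.

*Proof:* The solution of (3) is nonincreasing in $M$, so its image under $G_\nu$ is nondecreasing. This proves 1). Since $G_0(W_*)\ge W_*$, the solution for $M=1$ is at least $W_*$, which proves 2). Finally, $G_\nu(\gamma)\le A_\nu/\gamma$, with equality for $\gamma\ge\gamma_\nu$. □

We call the horizon *long* when equality holds in 3) for $M=D$.

### C. Solution Analysis

Both upper bounds rest on two deterministic facts. Fix a period, omit $t$, and number the flows by decreasing cost. Rank flows by value, breaking ties by index. Let $O^j$ be the $K$ best among flows $1,\ldots,K+j$. For $1\le j\le N-K$, let $e_j$ be the single flow of $O^{j-1}\cup\{K+j\}$ that is not in $O^j$. Then

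$$\{1,\ldots,K+i\}\setminus O^i=\{e_1,\ldots,e_i\}.$$

In particular, the $e_j$ are exactly the flows outside the optimal set $O$.

*Lemma 2 (Exchange):* Suppose $0\le v_a\le w_a$ for all $a$. If $|S|=K$ and $0\le\Lambda\le\min_{a\in S}w_a$, then

$$\sum_{a\in O}v_a-\sum_{a\in S}v_a\le\sum_{a\notin S}(v_a-\Lambda)_++\sum_{j:\,e_j\in S}\big(\min\{\Lambda,w_{K+j}\}-v_{e_j}\big)_+.\tag{4}$$

*Proof:* Let $n_\lambda(S)$ count the flows of $S$ with value above $\lambda$. The left side equals $\int_0^\infty(n_\lambda(O)-n_\lambda(S))\,d\lambda$. For $\lambda\ge\Lambda$, the integrand is at most the number of flows outside $S$ with value above $\lambda$. This gives the first sum.

For $\lambda<\Lambda$, the flows with cost above $\lambda$ are $1,\ldots,K+i$ for some $i\ge0$. They include $S$ and every flow with value above $\lambda$. Hence $n_\lambda(O)=n_\lambda(O^i)$. Since $|O^i\setminus S|=|S\setminus O^i|$,

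$$n_\lambda(O^i)-n_\lambda(S)\le|S\setminus O^i|-n_\lambda(S\setminus O^i)=\#\{j:e_j\in S,\ v_{e_j}\le\lambda<w_{K+j}\}.$$

Integrating over $[0,\Lambda)$ gives the second sum. □

*Lemma 3:* Let $0\le p_j\le\min\{1,w_{e_j}/\gamma\}$. Then $\sum_jw_{K+j}p_j$ is at most $G_{0,t}(\gamma)$ if at most $K$ of the $p_j$ are nonzero, and at most $G_{1,t}(\gamma)$ if $\sum_jp_j\le K$.

*Proof:* Sorting the $p_j$ in decreasing order can only increase the sum. The $e_j$ are distinct, so the $j$-th largest of the $p_j$ is at most $q_{t,j}$. □

## V. HARD INSTANCE CONSTRUCTION

We first assign values to the flows, and then realize these values in model (2).

### A. Modeling Contested Flows

Fix $\nu\in\{0,1\}$ and an integer $M\ge1$. Put $H=1+\ln N$, and choose $\gamma$ with $G_\nu(\gamma)=HM\gamma$.

*Thresholds.* In period $t$, write $G_{\nu,t}(\gamma)=\sum_{j\le N-K}w_{K+j}p_j$. For $\nu=0$, take $p_j=q_{t,j}\mathbf 1\{j\le K\}$. For $\nu=1$, take the maximizer described in Section IV-B. In both cases $p$ is nonincreasing and has sum at most $K$.

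Let $P_J=p_1+\cdots+p_J$. Among the indices with $p_J>0$, choose $J$ to maximize $w_{K+J}P_J$, and set $\lambda=w_{K+J}$. Since $p_j\le P_j/j$,

$$G_{\nu,t}(\gamma)\le H\lambda P_J.\tag{5}$$

Flows $1,\ldots,J$ are *candidates*. The next $K$ flows are *reserves* and have value $\lambda/2$. All remaining flows have value zero.

*Hands.* Split the candidates of each period into at most $K$ *hands* according to their index modulo $K$. Hand $h$ has mass $m_h=\sum_{j\in h}p_j$. Its first term is at most one. Each later term $p_j$ is at most the average of $p_{j-K+1},\ldots,p_j$, and these windows are disjoint. Hence $m_h\le1+P_J/K\le2$.

Give the hand the *gain* $g_h=\lambda m_h/8\le\lambda/4$. By (5), the gains over all periods total at least $M\gamma/8$.

*Bins.* Place the hands of all periods into bins in decreasing order of gain. Close a bin as soon as its total gain reaches $\gamma/8$. Stop when $M$ bins are closed or no hands remain. The total packed gain is at least $M\gamma/8$. Candidates in unpacked hands receive value $\lambda/2$.

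A nonempty bin of total gain $\Gamma$ either has $\Gamma<\gamma/4$ or consists of one hand, in which case $\Gamma\le\lambda/4$. We have both $p_j/w_j\le1/\gamma$ and $p_j/w_j\le1/\lambda$. Thus every candidate in the bin satisfies

$$p_j/w_j\le1/(4\Gamma).\tag{6}$$

*Hidden variables.* Within each packed hand, give candidate $j$ a block of $\lfloor2Np_j/m_h\rfloor$ consecutive integers from $\{1,\ldots,2N\}$. Choose these blocks to be disjoint. Together they cover at least $N$ integers.

Each bin $i$ has a hidden variable $u_i\in\{0,1,\ldots,2N\}$. A candidate in that bin is *good* if its block contains $u_i$, and *bad* otherwise. Good candidates have value $\lambda/2+g_h$, and bad ones have value $\lambda/2-g_h$. Candidates and reserves have cost at least $\lambda$, so all abnormalities lie in $[0,3/4]$.

*Lemma 4:* Suppose the features, endpoints and side information do not depend on $(u_i)$. Then every learner has expected regret at least $M\gamma/128$ for some $(u_i)$.

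*Proof:* A period contains at most $K$ good candidates. One feasible selection takes all of them and fills the remaining slots with reserves. Comparing with it gives $Reg\ge\sum_i\mathrm{loss}_i$. Here $\mathrm{loss}_i$ charges $g_h$ for each unlabeled good candidate and each labeled bad candidate of bin $i$.

Draw the $u_i$ independently. Each is zero with probability $1/2$, and otherwise uniform on $\{1,\ldots,2N\}$. Fix a nonempty bin of gain $\Gamma$ and condition on the other hidden variables. Let $\mathbb P_u$ be the law of the interaction when its hidden variable is $u$. Under $\mathbb P_0$ all its candidates are bad. Put $R=\mathbb E_0[\mathrm{loss}_i]$.

The inequality $\mathrm{KL}(r\|r')\le(r-r')^2/(r'(1-r'))$ shows that the divergence from the bad label law of candidate $j$ to its good label law is at most

$$\frac{(2g_h/w_j)^2}{(\lambda/2w_j)(1/4)}=\frac{4g_hm_h}{w_j}.$$

The candidate is good for at most a fraction $p_j/m_h$ of the nonzero $u$. By (6), the product of this fraction and the divergence is at most $g_h/\Gamma$. The chain rule therefore gives

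$$\operatorname{avg}_{u\ne0}\mathrm{KL}(\mathbb P_0\|\mathbb P_u)\le R/\Gamma.$$

Let $Z_u\in[0,\Gamma]$ be the total gain of the unlabeled candidates of this bin whose block contains $u$. Every hand has a good candidate for at least half of the nonzero $u$. Thus $\operatorname{avg}_{u\neq0}\mathbb E_0Z_u\ge\Gamma/2-R$. By the inequalities of Pinsker and Jensen,

$$\operatorname{avg}_{u\ne0}\mathbb E_u[\mathrm{loss}_i]\ge\operatorname{avg}_{u\ne0}\mathbb E_uZ_u\ge\Gamma/2-R-\Gamma\sqrt{R/(2\Gamma)}.$$

Either $R\ge\Gamma/8$, or the right side is at least $\Gamma/8$. In both cases the Bayesian loss of the bin is at least $\Gamma/16$. Summing over bins proves the lemma. □

### B. Modeling Feature-Based Clusters

*Lemma 5:* Model (2) realizes these values, with fixed traffic and the independence required by Lemma 4, in the following cases:

1. $\nu=0$, visible clusters, and $M=C(d-2)$.
2. $\nu=1$, hidden clusters, and $M=\lfloor C/2\rfloor\lfloor(d-3)/3\rfloor$.

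In both cases $M\ge D/30$.

*Proof:* Set $\boldsymbol\rho=0$ and all $b_c=0$, and fix arbitrary endpoints. Index the bins by pairs $(c,i)$. The first feature of a flow is $c/C$ if it is a candidate in bin $(c,i)$, and $1/C$ otherwise. The second feature is $\lambda/(2w_a)$ for candidates and reserves, and zero otherwise. Features not specified below are zero.

1) For $\nu=0$ we have $J\le K$. Each hand is then a single candidate, which is good exactly when its hidden variable is nonzero. Let $c\le C$ and $i\le d-2$, and use the centers $(c/C,0,\ldots,0)$. Give a candidate in bin $(c,i)$ the value $g_h/w_a$ in coordinate $2+i$. Take $\boldsymbol\theta_c=(0,1,\pm1,\ldots,\pm1)$, with a plus sign in coordinate $2+i$ exactly when $u_{(c,i)}\ne0$.

2) Let $c\le\lfloor C/2\rfloor$ and $i\le\lfloor(d-3)/3\rfloor$. For each $c$, use two clusters with parameters $(0,1,\pm1,0,\ldots,0)$ and centers $(c/C,0,0,\pm\boldsymbol\xi_c)$, with matching signs. If $C$ is odd, put the spare center at $(-1,0,\ldots,0)$.

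Reserve three of the last $d-3$ coordinates for each $i$. In these coordinates, $\boldsymbol\xi_c$ equals $\kappa(\bar u^2,\bar u,1)$, where

$$\kappa=1/(3dC^2),\qquad\bar u=u_{(c,i)}/(4N).$$

Its unused coordinates are zero. All denominators divide $48dC^2N^2\le(CdNT)^3$.

Consider a candidate in bin $(c,i)$ with block $\{f+1,\ldots,f'\}$, where $f=f'$ if the block is empty. Put $\alpha=(f+\frac12)/(4N)$ and $\alpha'=(f'+\frac12)/(4N)$. Its third feature is $g_h/w_a$, and its three reserved features are $\frac12(-1,\alpha+\alpha',-\alpha\alpha')$.

Each offset $\pm\boldsymbol\xi_{c'}$ changes a squared distance by at most $6\kappa+d\kappa^2\le7\kappa$. Since $14\kappa<1/C^2$, the nearest center belongs to pair $c$. Within that pair, it is determined by the sign of the inner product of $\boldsymbol\xi_c$ with the last $d-3$ features. This product is

$$\tfrac\kappa2(\bar u-\alpha)(\alpha'-\bar u),$$

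which is positive for a good candidate and negative for a bad one. All other flows have third feature zero, so the sign of their cluster is irrelevant.

Finally, $\lfloor C/2\rfloor\ge C/3$ and $\lfloor(d-3)/3\rfloor\ge(d+2)/10$ for $C\ge2$ and $d\ge6$. □

*Theorem 1:* For every cost table and $\nu\in\{0,1\}$,

$$R_\nu\ge\frac{\Psi_\nu(D)}{3840\,(1+\ln N)}.$$

This holds with fixed traffic, even if the learner knows all costs and features in advance. For equal costs, the factor $1+\ln N$ can be removed.

*Proof:* Lemmas 4 and 5 give $R_\nu\ge M\gamma/128=\Psi_\nu(HM)/(128H)$. By Lemma 1, $\Psi_\nu(HM)\ge\Psi_\nu(D)/30$. For equal costs, (5) holds with $H=1$. □

## VI. MATCHING IMPLEMENTATIONS

### A. Elimination-Based Strategy

Assume visible clusters and fixed traffic. Stacking and rescaling the parameters gives $v_a=\boldsymbol\psi_a^\top\boldsymbol\omega$, with known $\boldsymbol\psi_a\in\mathbb R^D$ and

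$$\|\boldsymbol\omega\|\le1,\qquad\|\boldsymbol\psi_a\|\le Bw_a,\qquad B=\sqrt D\,(d+1+2NT).$$

Put $\beta^2=10\ln(2NTn^3)$. Each power of two $\Delta$ indexes a *layer*. A layer keeps its own data across periods, with a matrix $\mathbf V_\Delta$, initially $\mathbf I$, and an estimate $\hat{\boldsymbol\omega}_\Delta$, initially zero. A flow is *resolved* in layer $\Delta$ in either of two cases:

- $w_a\le\Delta$. Its estimate is then $\hat v_a=0$.
- $\Delta<w_a\le n\Delta$ and $\beta\|\boldsymbol\psi_a\|_{\mathbf V_\Delta^{-1}}\le\Delta$. Its estimate is then $\hat v_a=(\boldsymbol\psi_a^\top\hat{\boldsymbol\omega}_\Delta)_+$.

An estimate is *accurate* if $|\hat v_a-v_a|\le\Delta$. This is automatic in the first case.

*1) Selection Policy:* The algorithm keeps an active set $\mathcal A$, a remaining budget $k$, and a ceiling $U$. Every labeled flow leaves $\mathcal A$ and reduces $k$ by one.

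> **Algorithm 1: Layered elimination in period $t$**
>
> 1. Start with all flows active and $k=K$. Label every flow with $w_a>nw_{t,K+1}$. Set $\Delta$ and $U$ to the least power of two that is at least $nw_{t,K+1}$.
> 2. While $k>0$ and $\mathcal A$ contains an unresolved flow, label the first such flow. If its cost is at most $n\Delta$, store it in layer $\Delta$.
> 3. If $k=0$, stop. Otherwise let $\tau$ be the $k$-th largest estimate in $\mathcal A$. Discard the flows with $\hat v_a<\tau-2\Delta$, and label those with $\hat v_a>\tau+2\Delta$. Set $U=\tau+3\Delta$, halve $\Delta$, and return to Step 2.

Step 1 labels at most $K$ flows, and Step 3 labels fewer than $k$. We always have $|\mathcal A|\ge k$ and $U\ge\Delta$. Once $n\Delta<w_{t,N}$, all flows are unresolved, so the period ends. The running time is polynomial in $N,T,D$ and the logarithm of the cost ratio.

*Lemma 6:* As long as the estimates of the period have been accurate and $k\ge1$, the following hold during Step 2:

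1. All active values lie in $[U-12\Delta,U]$.
2. The $k$ best unlabeled flows are active.

If all estimates of the period are accurate, let $\Lambda$ be the largest value of a flow that is never labeled. Then flows labeled in Step 3 belong to $O$, and every labeled flow satisfies $\Lambda\le13w_a$. Moreover, $\Lambda\le U$ whenever a flow is labeled in Step 2.

*Proof:* Both properties hold after Step 1 and survive the labeling of any active flow. In Step 3, a discarded flow has value below $\tau-\Delta$, while at least $k$ active flows have value at least $\tau-\Delta$. The remaining values lie in $[\tau-3\Delta,\tau+3\Delta]$, which is the required interval after halving. The two properties imply $\Lambda\le U$.

A flow labeled in Step 3 has value above $\tau+\Delta$. It therefore beats every active flow with estimate at most $\tau$, and is among the $k$ best unlabeled flows. These belong to $O$, because at least $k$ members of $O$ are still unlabeled. Its cost exceeds $\tau+\Delta$, which is a third of the next ceiling, so $\Lambda\le3w_a$.

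A flow labeled in Step 2 has $w_a>\Delta$ and $w_a\ge v_a\ge U-12\Delta$. Hence $\Lambda\le U\le13w_a$. A flow labeled in Step 1 costs more than every flow that is never labeled. □

*2) Parameter Update:* When a flow $a$ is stored, use the current ceiling and matrix to set

$$s_a=\|\boldsymbol\psi_a\|_{\mathbf V_\Delta^{-1}},\qquad\sigma_a^2=w_a\max\{U,\beta s_a\}.$$

Add $\boldsymbol\psi_a\boldsymbol\psi_a^\top/\sigma_a^2$ to $\mathbf V_\Delta$, and set

$$\hat{\boldsymbol\omega}_\Delta=\mathbf V_\Delta^{-1}\sum_{i\text{ stored in }\Delta}\boldsymbol\psi_iw_iy_i/\sigma_i^2.$$

Labels that are not stored are never used.

*Lemma 7:* With probability at least $1-n^{-2}$, all estimates are accurate.

*Proof:* Draw all labels in advance. The execution of the layers coarser than $\Delta$, over all periods, reads only the labels stored in those layers. Condition on that execution, and suppose its estimates were accurate.

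Because the traffic is fixed, the inputs $(\mathcal A,k,U)$ to layer $\Delta$ are now fixed in every period. So are its stored flows, weights and matrices, since Step 2 does not consult the labels of its own layer. These labels are still independent Bernoulli variables. By Lemma 6, each stored flow satisfies $w_iv_i\le\sigma_i^2$.

Consider an estimate with $\beta\|\boldsymbol\psi\|_{\mathbf V^{-1}}\le\Delta$. Before taking the positive part, its error is

$$-\boldsymbol\psi^\top\mathbf V^{-1}\boldsymbol\omega+\sum_ic_iw_i(y_i-r_i),\qquad c_i=\boldsymbol\psi^\top\mathbf V^{-1}\boldsymbol\psi_i/\sigma_i^2.$$

The first term has magnitude at most $\Delta/\beta\le\Delta/2$. The variance of the sum is at most

$$\sum_ic_i^2w_iv_i\le\sum_ic_i^2\sigma_i^2\le\|\boldsymbol\psi\|_{\mathbf V^{-1}}^2\le\Delta^2/\beta^2.$$

Since $\mathbf V$ only grows, each summand has magnitude at most $(\Delta/\beta)s_iw_i/\sigma_i^2\le\Delta/\beta^2$. By Bernstein's inequality, the sum exceeds $\Delta/2$ in magnitude with probability at most

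$$2\exp\Big(-\frac{\Delta^2/4}{2\Delta^2/\beta^2+\Delta^2/(3\beta^2)}\Big)\le2e^{-\beta^2/10}.$$

At most $NTn$ pairs of a flow and a layer satisfy $\Delta<w_a\le n\Delta$. A union bound, applied to the coarsest inaccurate layer, finishes the proof. □

For a flow labeled in Step 2, put $\iota_a=\Delta^2/(w_aU)\le1$. For a flow labeled in Step 1, put $\iota_a=1/n$.

*Lemma 8:* The sum of $\iota_a$ over Step 1 and all layers with $\Delta\ge W_*/n$ is at most

$$M_0=1+4(1+\log_2n)\beta^2D\ln(1+n^2B^2)=O(DL^3).$$

*Proof:* A flow that is not stored has $\iota_a\le1/n$, so such flows contribute at most one in total. A stored flow has $s_a>\Delta/\beta$. Since $U\ge\Delta$,

$$\frac{s_a^2}{\sigma_a^2}=\min\Big\{\frac{s_a^2}{w_aU},\frac{s_a}{\beta w_a}\Big\}\ge\frac{\iota_a}{\beta^2}.$$

Therefore $\iota_a\le2\beta^2\ln(1+s_a^2/\sigma_a^2)$. Within one layer, these logarithms sum to $\ln\det\mathbf V_\Delta$. This is at most $D\ln(1+n^2B^2)$, because $\|\boldsymbol\psi_a\|^2/\sigma_a^2\le nB^2$. At most $2+2\log_2n$ layers lie in $[W_*/n,2nW_*)$, and no coarser layer is visited. □

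*3) Online Learning Algorithm:* Running Algorithm 1 in every period gives the following guarantee.

*Theorem 2:* With visible clusters and fixed traffic, Algorithm 1 satisfies

$$\mathbb E[Reg]\le57\,\Psi_0(M_0)=O(L^3)\,\Psi_0(D).$$

*Proof:* Suppose all estimates are accurate. Apply Lemma 2 with costs $13w_a$ and the value $\Lambda$ from Lemma 6. The first sum in (4) vanishes. Consider a term $X=\bar v-v_a>0$ of the second sum, where

$$a=e_j,\qquad W=w_{K+j},\qquad\bar v=\min\{\Lambda,13W\}.$$

Since $a\notin O$, it was labeled in Step 1 or Step 2. In Step 2, we have $\bar v\le U$ and $v_a\ge U-12\Delta$. Hence $X\le12\Delta$ and $X/\bar v\le1-v_a/U\le12\Delta/U$. It follows that

$$X^2\le12\Delta\cdot13W\cdot\frac{12\Delta}U\le44^2\,Ww_a\iota_a.$$

The last bound also holds in Step 1, where $X\le13W$ and $w_a>nW$. Combining it with $X\le13W$ gives, for every $\gamma>0$,

$$X\le22\gamma\iota_a+22W\min\{1,w_a/\gamma\}.$$

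Layers with $\Delta<W_*/n$ contribute at most $12W_*$ in total, since $X\le12\Delta$. For the other terms, Lemmas 3 and 8 give

$$Reg\le22\gamma M_0+22G_0(\gamma)+12W_*.$$

Even if some estimate is inaccurate, Step 1 ensures that every unlabeled flow costs at most $nW_*$. The regret is then at most $n^2W_*$, so by Lemma 7 this event contributes at most $W_*$. Choose $\gamma$ with $G_0(\gamma)=M_0\gamma$ and apply Lemma 1. □

### B. Auction-Based Strategy

Now allow hidden clusters and reactive traffic. Before each selection, a forecaster supplies $\hat r_a\in(0,1)$ for every unlabeled flow. Put

$$\hat v_a=w_a\hat r_a,\qquad\varepsilon_a=(\sqrt{r_a}-\sqrt{\hat r_a})^2=(\sqrt{v_a}-\sqrt{\hat v_a})^2/w_a.$$

For a labeled flow, $\varepsilon_a$ refers to the time of its selection.

*1) Selection Policy:* A price falls during the period, and flows claim labels by random bids. Given $\eta>0$, define

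$$h_a(\lambda)=\frac{w_a\mathbf 1\{\lambda\le w_a\}}{\eta(\sqrt\lambda-\sqrt{\hat v_a})^2},\qquad\lambda>\hat v_a.$$

> **Algorithm 2: Descending-price auction in period $t$**
>
> Start with price $\Lambda=w_{t,1}$. Repeat the following $K$ times, updating the forecaster after every label.
>
> 1. If some unlabeled flow has $\hat v_a\ge\Lambda$, label the first such flow at the current price.
> 2. Otherwise, each unlabeled flow draws an independent bid with $\mathbb P(\mathrm{bid}_a\le\lambda)=\exp(-\int_\lambda^\Lambda h_a)$ for $\hat v_a<\lambda\le\Lambda$. Label the highest bidder, and lower $\Lambda$ to its bid.

The integral diverges at $\hat v_a$, so each bid lies between $\hat v_a$ and $\min\{w_a,\Lambda\}$. Consequently, the final price is at most the cost of every labeled flow.

In a bidding step from price $\Lambda$ to price $\Lambda'$, the winner $a'$ and its bid have joint density $h_a(\lambda)\mathbb P(\Lambda'\le\lambda)$. Conditionally on the past, every nonnegative function $F$ thus satisfies

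$$\mathbb EF(a',\Lambda')=\mathbb E\int_{\Lambda'}^{\Lambda}\sum_{a\text{ unlabeled}}h_a(\lambda)F(a,\lambda)\,d\lambda.\tag{7}$$

*Lemma 9:* Put $\ell=4+16\ln n$. For any forecaster, conditionally on the past and the current pool, the expected regret of period $t$ is at most

$$2\eta\,\mathbb E\sum_{a\in S_t}\varepsilon_a+\frac{\eta K}n+G_{1,t}(\eta/\ell).$$

*Proof:* Apply Lemma 2 at the final price, and bound its two sums separately.

The first sum is at most

$$\sum_{\text{bidding steps}}\int_{\Lambda'}^\Lambda\#\{a\text{ unlabeled}:v_a>\lambda\}\,d\lambda.$$

Each counted flow has $\hat v_a<\lambda<v_a\le w_a$, and hence $\eta h_a(\lambda)\varepsilon_a\ge1$. By (7), the expectation of the first sum is at most $\eta\,\mathbb E\sum_{a\in S_t}\varepsilon_a$.

For the second sum, fix $j$ and write $a=e_j$, $v=v_a$, $w=w_a$ and $W=w_{K+j}$. If $a$ is labeled at price $\lambda$, its term is at most $X=(\min\{\lambda,W\}-v)_+$. Put

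$$Y_j=(X-\eta\varepsilon_a-\eta/n)_+,$$

and let $Y_j=0$ if $a$ is never labeled. We claim that

$$\mathbb EY_j\le\ell Ww/\eta.\tag{8}$$

This is immediate if $w>\eta$, since $Y_j\le W$. Assume $w\le\eta$. A positive $Y_j$ requires $\lambda-v>\eta/n$, and there are two cases.

*Case 1:* $\sqrt{\hat v_a}\ge(\sqrt\lambda+\sqrt v)/2$. This includes every selection made without bidding. Here $\sqrt\lambda-\sqrt v\le2\sqrt{w\varepsilon_a}$, so

$$X\le2\sqrt W(\sqrt\lambda-\sqrt v)\le4\sqrt{Ww\varepsilon_a}\le\eta\varepsilon_a+4Ww/\eta.$$

This case contributes at most $4Ww/\eta$ to $\mathbb EY_j$.

*Case 2:* $\sqrt{\hat v_a}<(\sqrt\lambda+\sqrt v)/2$. The flow was selected by a bid, and

$$h_a(\lambda)\le\frac{4w}{\eta(\sqrt\lambda-\sqrt v)^2}\le\frac{16w\lambda}{\eta(\lambda-v)^2}.$$

Also $\lambda X\le W(\lambda-v)$, as one checks separately for $\lambda\le W$ and $\lambda\ge W$. The price intervals of different steps are disjoint. By (7), this case contributes at most

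$$\frac{16Ww}\eta\int_{\eta/n<\lambda-v\le w}\frac{d\lambda}{\lambda-v}\le\frac{16Ww}\eta\ln n.$$

This proves (8).

Now put $p_j=\mathbb EY_j/w_{K+j}$. Then $p_j\le\mathbb P(e_j\in S_t)$, so $p_j\le1$ and $\sum_jp_j\le K$. By (8) and Lemma 3, $\sum_j\mathbb EY_j\le G_{1,t}(\eta/\ell)$. Adding back $\eta\varepsilon_a+\eta/n$ for each labeled flow proves the lemma. □

*2) Parameter Update:* Let $\mathcal F$ contain all admissible choices of centers, combined with all linear parameters on a grid of mesh $1/(n(d+1+2NT))$. Then $\ln|\mathcal F|=O(DL)$.

Each member of $\mathcal F$ computes its own clusters and structural counts, evaluates (2), and clips the result to $\tilde r\in[0,1]$. It predicts $(\tilde r+1/n)/(1+2/n)$. The forecast $\hat r_a$ is the Bayesian mixture of these predictions, starting from the uniform prior and updating on each label.

*Lemma 10:* For any selection policy and any reactive traffic,

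$$\mathbb E\sum_t\sum_{a\in S_t}\varepsilon_a\le\ln|\mathcal F|+2.$$

*Proof:* Some member of $\mathcal F$ has the true centers and satisfies $|\tilde r-r_a|\le1/n$ on every flow. It gives either label at least $(1+2/n)^{-1}$ times its true probability. Along every history, the product of the mixture's predictive probabilities is therefore at least $e^{-2}/|\mathcal F|$ times the product of the true probabilities. Taking logarithms and expectations bounds the expected sum of $\mathrm{KL}(r_a\|\hat r_a)$ by $\ln|\mathcal F|+2$. Finally, $\varepsilon_a\le\mathrm{KL}(r_a\|\hat r_a)$. □

*3) Online Learning Algorithm:* Put $M_1=\ell(2\ln|\mathcal F|+5)=O(DL^2)$. In period $t$, let $\gamma^{(t)}$ be the least power of two satisfying

$$\sum_{t'\le t}G_{1,t'}(\gamma^{(t)})\le M_1\gamma^{(t)},$$

and run Algorithm 2 with $\eta=\ell\gamma^{(t)}$.

*Theorem 3:* With hidden clusters and reactive traffic, this algorithm satisfies

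$$\mathbb E[Reg]\le6\,\Psi_1(M_1)=O(L^2)\,\Psi_1(D).$$

*Proof:* The sequence $\gamma^{(t)}$ is deterministic and nondecreasing. The periods with $\gamma^{(t)}=2^i$ contribute at most $M_12^i$ to $\sum_tG_{1,t}(\gamma^{(t)})$. This sum is therefore at most $2M_1\gamma^{(T)}$. By Lemmas 9 and 10,

$$\mathbb E[Reg]\le\ell\gamma^{(T)}(2\ln|\mathcal F|+5)+2M_1\gamma^{(T)}=3M_1\gamma^{(T)}.$$

Minimality of $\gamma^{(T)}$ gives $M_1\gamma^{(T)}\le2\Psi_1(M_1)$. Lemma 1 completes the proof. □

## VII. RATE ANALYSIS

We use the theorems to answer three questions:

- *Q1:* What is the minimax regret, and which costs determine it?
- *Q2:* How far can the equal-cost bound of [1] be improved?
- *Q3:* How do skewed costs change the value of knowing the clusters?

### A. General Costs

Theorems 1–3 answer **Q1**. For every cost table,

$$\Omega(L^{-1})\,\Psi_0(D)\le R_0\le O(L^3)\,\Psi_0(D),$$

$$\Omega(L^{-1})\,\Psi_1(D)\le R_1\le O(L^2)\,\Psi_1(D).$$

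For long horizons, $\Psi_\nu(D)=\sqrt{DA_\nu}$. Lemma 1 also gives the upper bounds $O(L^{3/2})\sqrt{DA_0}$ and $O(L)\sqrt{DA_1}$ at every horizon.

With visible clusters and fixed traffic, costs below rank $2K$ do not enter the rate. In both scenarios,

$$\Psi_\nu(D)\le\sum_t\sum_{j\le K}w_{t,K+j}.$$

The minimax regret thus stays bounded when the $K$ largest costs tend to infinity. Bounds proportional to the largest cost, or to the worst-case standard deviation of the selected rewards, diverge in this limit.

### B. Equal Costs

For unit costs and $K'=\min\{K,N-K\}$, definition (3) gives

$$\Psi_0(D)=\min\{TK',\sqrt{DTK'}\}.$$

In particular, $R_0=\Omega(\sqrt{CdTK})$ when $N=2K$ and $TK\ge D$. In this special case, our construction reduces to the familiar argument with independent two-armed problems.

The bound in [1, Theorem 2] has order $\tilde O(\sqrt{(C+d)TK})$. Taking $C=d$, $TK=D^2$ and failure probability $1/(TK)$ shows that no algorithm satisfies it with a universal constant. This conclusion does not depend on our coordinatewise normalization. All gains are equal in this instance, so their common scale can be moved from $\mathbf x$ to $\boldsymbol\theta_c$, after which both have Euclidean norm at most two.

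The answer to **Q2** is that, for $N\ge2K$ and $TK\ge D$, the bound must be raised to $\sqrt{CdTK}$, and this rate is tight up to logarithms.

### C. Power-Law Costs

Let $w_{t,j}=j^{-s}$ with fixed $s\ge0$, let $N\ge2K$, and suppose the horizon is long in both scenarios. Up to constants depending on $s$,

$$\frac{A_0}T\asymp K^{-s}\sum_{j\le K}j^{-s},\qquad\frac{A_1-A_0}T\asymp\sum_{K<j\le N-K}j^{-2s}.$$

Table II follows.

**TABLE II. Minimax Regret Divided by $\sqrt{CdT}$, up to Logarithmic Factors**

| Cost exponent | Visible clusters, fixed traffic | Hidden clusters, either traffic |
|---|---|---|
| $0\le s<1/2$ | $K^{1/2-s}$ | $N^{1/2-s}$ |
| $1/2\le s\le1$ | $K^{1/2-s}$ | $K^{1/2-s}$ |
| $s>1$ | $K^{-s/2}$ | $K^{-s/2}$ |

The table answers **Q3**, and we make two observations.

- For $s<1/2$ and fixed traffic, knowing the clusters saves a factor $(N/K)^{1/2-s}$. For $s\ge1/2$, it saves at most logarithmic factors. In that range, reactive traffic also costs at most logarithmic factors with visible clusters, since that scenario lies between the two columns. This contrasts with the polynomial price of adaptivity for unweighted linear bandits [10].
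- For $s>1/2$, both the largest cost and $\sum_{j\le K}w_{t,j}^2$ are of constant order. Bounds based on these quantities do not decrease with $K$, whereas the minimax regret decreases polynomially.

## VIII. CONCLUSION

We determined the cost-weighted minimax regret of the HADDN model, up to logarithmic factors and for every cost table, in the scenarios of Section III. The regret is governed by products of costs $K$ ranks apart. Visible clusters and fixed traffic leave only the first $K$ products in each period, while hidden clusters bring in the rest of the pool.

Three questions remain open. First, for visible clusters and reactive traffic, our results place the regret between $\Psi_0$ and $\Psi_1$ up to logarithmic factors, but do not determine it for every table. Second, our forecaster for hidden clusters takes exponential time, and Lemma 9 would apply to any faster replacement. Third, we have not determined the exact logarithmic factors.
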